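# Bit Error Rate Need Not be Convex in the Power Allocation at High SNR: the Worst-Case Gap has Exponent Two

Claude

*Autonomous unpublished manuscript*

**Abstract— The bit error rate (BER) of maximum-likelihood detection in Gaussian noise is known to be convex in the SNR when the SNR is high. We determine how far this extends when each dimension has its own power. Exact convexity fails at arbitrarily high SNR for naturally mapped 4-PSK and for the systematic (3,2) parity-check code, by at least a constant times BER². The exponent 2 is sharp: for $M$ equiprobable symbols and any bit mapping, the BER exceeds its convex envelope by at most $\mathrm{BER}^{2-\epsilon}$ once the squared minimum distance, relative to the noise, is at least $C_\epsilon\ln M$. At such SNR, and for fixed $\epsilon$, the BER can be minimized under a linear power budget to within $\mathrm{BER}^{2-\epsilon}$ in time polynomial in the input length and the SNR. The accuracy $\mathrm{BER}^{2+\epsilon}$ is NP-hard.**

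## I. INTRODUCTION

Convexity of an error rate gives a designer three guarantees. Time sharing between operating points brings no gain, a symmetric problem has a symmetric solution, and a local optimum is global. These matter most when there are many variables, such as the powers of parallel channels.

Convexity in a single variable is well studied. Azizoglu [4] treated binary detection and its consequences for time sharing. Loyka, Kostina and Gagnon treated the symbol error rate (SER) of arbitrary constellations [2], proved that the BER is convex in the SNR above an explicit threshold [1], and extended these results to other detectors and noise densities [3]. Power allocation and precoding are among the motivations of [1]. Scalar convexity suffices for such problems when the objective is a sum over separately detected streams, as in [5]. When a constellation or code spans several channels, one needs joint convexity in all the powers. Mutual information has the analogous concavity property [6]. We are not aware of a corresponding theorem or counterexample for the exact BER of the maximum-likelihood (ML) detector.

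We first show that no SNR threshold makes the BER jointly convex, even for two textbook signal sets. We then prove, for equiprobable symbols, that these examples have the worst possible exponent: at high SNR the departure from convexity is at most $\mathrm{BER}^{2-\epsilon}$. Finally, we show that the same exponent separates polynomial-time from NP-hard accuracy in high-SNR power allocation.

## II. SYSTEM MODEL

The received vector is

$$\mathbf r=\mathbf G^{1/2}\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I),\tag{1}$$

where $\mathbf G$ is positive semidefinite and $\mathbf s$ is uniform on $M\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$. The points are labeled bijectively by words of $\log_2M$ bits. A *power allocation* is the case $\mathbf G=\mathrm{diag}(\mathbf p)$ with $\mathbf p\ge\mathbf 0$, and a general $\mathbf G$ describes linear precoding. The ML detector selects the point $\mathbf x_i=\mathbf G^{1/2}\mathbf s_i$ nearest to $\mathbf r$, with ties broken arbitrarily. Put

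$$D_{ij}=\tfrac14|\mathbf x_i-\mathbf x_j|^2,\qquad T=\min_{i\ne j}D_{ij}.\tag{2}$$

Each $D_{ij}$ is linear in $\mathbf G$, so the high-SNR regions $\{T\ge T_0\}$ are convex. For $\mathbf G=\gamma\mathbf I$ we have $T=\gamma d_{\min}^2$ in the notation of [1].

Let $P_{ij}$ be the probability of deciding $j$ when $i$ is sent, and $h_{ij}$ the Hamming distance between their labels. The BER is

$$B=\sum_{i\ne j}w_{ij}P_{ij},\qquad w_{ij}=\frac{h_{ij}}{M\log_2M}\in[M^{-2},M^{-1}].\tag{3}$$

Write $\phi$ and $Q$ for the standard normal density and tail, and $\psi(D)=Q(\sqrt D)$. Then

$$M^{-2}\psi(T)\le B\le M\psi(T).\tag{4}$$

The upper bound follows from $P_{ij}\le\psi(D_{ij})$. For the lower bound, take a bit on which a closest pair differs. The decision on this bit is a test between the two points, so its two error probabilities sum to at least $2\psi(T)$.

The *convexity gap* is the distance from $B$ to its convex envelope,

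$$\Gamma(\mathbf p)=B(\mathbf p)-\inf\sum_k\alpha_kB(\mathbf p_k),\tag{5}$$

where the infimum is over finite convex combinations of allocations with $\sum_k\alpha_k\mathbf p_k=\mathbf p$. Thus $\Gamma$ is the gain available from time sharing when the average power of every channel is fixed.

## III. CONVEXITY IN THE SNR

In our notation, the known result reads as follows.

**Theorem 1 (Theorem 4 in [1]):** Along any ray $\mathbf G=\gamma\mathbf G_0$, the BER is convex in $\gamma$ where $T\ge n+\sqrt{2n}$.

The proof in [1] differentiates the noise density over fixed decision regions. Unequal changes of the powers deform these regions, so that argument does not apply.

A simple substitute is the union bound $\sum w_{ij}\psi(D_{ij})$, which is convex in $\mathbf G$. It exceeds $B$ by at most $M^2\psi(4T/3)$, as (17)–(19) below show. The factor $4/3$ comes from equilateral triples of nearest neighbors. This gives a convex approximation with error about $B^{4/3}$, but it does not decide whether $B$ itself is convex.

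## IV. NON-CONVEXITY IN THE POWER ALLOCATION

Consider 4-PSK with the natural mapping: the points $(1,0),(0,1),(-1,0),(0,-1)$ carry the labels $00,01,10,11$. Let $f(t,u)$ be its BER at $\mathbf p=(2t+2u,\,2t-2u)$, $|u|\le t$. The total power is $4t$, and $T=t$ for $|u|\le t/2$.

**Theorem 2:**

a) For every $t\ge1$, the equal split $u=0$ is a strict local maximum of $f(t,\cdot)$. It is a strict local minimum of the SER.

b) As $t\to\infty$, uniformly for $|u|\le4$,

$$f(t,u)=\tfrac32\psi(t)+\big(W(|u|)+o(1)\big)\psi(t)^2,\tag{6}$$

$$W(u)=\tfrac18\left[(4u-7)e^u-e^{-3u}\right].\tag{7}$$

For large $t$ and $4\le|u|\le t$, we have $f(t,u)\ge\frac32\psi(t)$.

c) As $t\to\infty$, the optimal splits satisfy $|u|\to u_*=0.705\ldots$, the positive root of $4u=3(1-e^{-4u})$. At the equal split, $\liminf\Gamma/B^2\ge0.032$.

**Proof:** See Appendix.

Here Theorem 1 applies for $t\ge4$. Throughout that range the BER is convex in the total power, yet two identical channels should receive different powers.

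Joint convexity can also fail with a Gray mapping. Consider the systematic (3,2) parity-check code with BPSK, $\mathbf s=\big((-1)^{b_1},(-1)^{b_2},(-1)^{b_1+b_2}\big)$, and the allocations $\mathbf p(x)=(t-x,t-x,x)$. For $0\le x<t/2$ we have $T=t$, and nearest neighbors differ in exactly one information bit.

**Theorem 3:** There are constants $x,c>0$ such that, for all large $t$, this code satisfies

$$B(\mathbf p(x))\ge\tfrac12B(\mathbf p(0))+\tfrac12B(\mathbf p(2x))+c\,B(\mathbf p(x))^2.$$

**Proof:** See Appendix.

## V. THE CONVEXITY GAP AT HIGH SNR

Our main result matches the exponent in these examples, for all dimensions and all bit mappings.

**Theorem 4:** For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For any equiprobable constellation, any bit mapping and any $\mathbf G$ with $T=T(\mathbf G)\ge C_\epsilon\ln M$, there is a linear functional $L$ such that

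$$B(\mathbf G')\ge B(\mathbf G)+L(\mathbf G'-\mathbf G)-e^{-(1-\epsilon/5)T}\tag{8}$$

for all positive semidefinite $\mathbf G'$. In particular, at every allocation with $T\ge C_\epsilon\ln M$,

$$\Gamma(\mathbf p)\le e^{-(1-\epsilon/5)T}\le B(\mathbf p)^{2-\epsilon}.\tag{9}$$

**Proof:** See Appendix.

No SNR condition is imposed on $\mathbf G'$. The bound therefore covers time-sharing schemes that switch some channels off.

**Corollary 4.1:** Consider the exponents $a$ such that, for every equiprobable constellation and bit mapping, $\Gamma\le B^a$ whenever $T$ is large enough. Their supremum is 2.

**Proof:** Theorem 4 admits every $a<2$, and Theorem 2(c) excludes every $a>2$. Q.E.D.

The exponent has a geometric explanation. Points with mutual distances at least $2\sqrt T$ that fit in a ball of radius less than $\sqrt{2T}$ form a nondegenerate simplex whose triangles are acute. The contribution of such a cluster to $B$ is dominated by the curvature of the union-bound terms on its own edges. The square has radius exactly $\sqrt{2T}$, and its contribution has exponential order $e^{-T}$, that of $B^2$. We do not know whether (9) can be strengthened to $\Gamma=O(B^2)$ for fixed $M$.

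## VI. COMPLEXITY OF OPTIMUM POWER ALLOCATION

An instance consists of a rational equiprobable constellation, given as a list of labeled points, positive rational costs $c_k$ (inverse channel gains), and a rational budget $P>0$. Let

$$\mathcal S=\Big\{\mathbf p\ge\mathbf 0:\sum_kc_kp_k=P\Big\},\qquad B^*=\inf_{\mathcal S}B,\qquad T^*=\max_{\mathcal S}T.\tag{10}$$

Call an algorithm *efficient* if it is deterministic and runs in time polynomial in the input length and $T^*$. In the regime below, $T^*$ is of the order of the number of digits of accuracy requested.

**Theorem 5:** Fix $\epsilon\in(0,1)$.

a) There are a constant $C_\epsilon'$ and an efficient algorithm that, whenever $T^*\ge C'_\epsilon\ln M$, finds $\mathbf p\in\mathcal S$ with $B(\mathbf p)\le B^*+(B^*)^{2-\epsilon}$.

b) Fix any constant $A$. Unless P = NP, no efficient algorithm finds $\mathbf p\in\mathcal S$ with $B(\mathbf p)\le B^*+(B^*)^{2+\epsilon}$ on all instances with $T^*\ge A(n+\ln M)$.

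**Proof:** See Appendix.

Payaró and Palomar [7] gave an NP-hardness analysis of high-SNR precoder design, where the difficulty is the choice of the precoder's singular vectors. In (10) the feasible set is a simplex and maximizing the minimum distance is a linear program. The hardness comes from the exact BER itself.

## VIII. APPENDIX

**Preliminaries:** The function $\psi$ is convex on $[0,\infty)$, with $\psi'(D)=-\phi(\sqrt D)/(2\sqrt D)$ and $\psi''=-\psi'\,(1+1/D)/2$. The bounds $x\phi(x)/(1+x^2)<Q(x)<\phi(x)/x$ give

$$-\psi'\ge\frac\psi2,\qquad\psi''\ge\frac\psi4,\qquad-\psi'\le\psi\ \ (D\ge1),\qquad\psi(D)^2\sim\frac{e^{-D}}{2\pi D}.\tag{11}$$

In particular $\psi(D+a)\le e^{-a/2}\psi(D)$ for $a\ge0$.

For $D\ge2$ and $\delta\ge-D$, let $\Delta(D,\delta)=\psi(D+\delta)-\psi(D)-\psi'(D)\delta$. Then

$$\Delta\ge\tfrac1{22}\psi(D)\min(\delta^2,|\delta|),\qquad\text{and}\qquad\psi(D+\delta)\le45\Delta\ \text{ if }|\delta|\ge1.\tag{12}$$

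Indeed, $\psi''\ge\psi(D)/(4e)$ on $[D-1,D+1]$. This gives the first bound for $|\delta|\le1$, and convexity extends it to $|\delta|>1$. The second follows from $\psi(D+\delta)\le\Delta+2\psi(D)|\delta|$.

**Proof of Theorem 2:** Let $E_1,E_2$ be the symbol error probabilities of a horizontal and a vertical symbol, and $O_1,O_2$ their probabilities of an antipodal decision. The two adjacent decisions are equally likely and cost one and two bits. The antipodal decision costs one bit. Hence

$$8f=3(E_1+E_2)-(O_1+O_2).\tag{13}$$

So $f$ is even in $u$, and we take $u\ge0$. Put $X=\sqrt{p_1}\,r_1$ and $Y=\sqrt{p_2}\,r_2$. For $u<t$, the four conditional densities of $(X,Y)$ are $q\,e^{\pm X-u}$ and $q\,e^{\pm Y+u}$, where

$$q=q_0\exp\Big(-\frac{X^2}{2p_1}-\frac{Y^2}{2p_2}\Big),\qquad q_0=\frac{e^{-t}}{4\pi\sqrt{t^2-u^2}}.$$

The decision region of $(1,0)$ is the wedge $X>|Y|+2u$. That of $(0,1)$ is the wedge $Y>|X|-2u$ with the triangle $|X|-2u<Y<0$ removed.

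(a) Put $\rho=u/t$, $h=\sqrt t$, $\phi=\phi(h)$ and $\psi=\psi(t)$. Let $N(z,\rho)$ be the probability that two standard normal variables with correlation $\rho$ both exceed $z$. Its derivative in $\rho$ is the bivariate density at $(z,z)$, so

$$N(z,\rho)=Q(z)^2+\rho\,\phi(z)^2+\tfrac12\rho^2z^2\phi(z)^2+O(|\rho|^3).$$

The variables $X\pm Y$ have variance $4t$ and correlation $\rho$. The first wedge therefore has probability $N(-h,\rho)$ when its own symbol is sent, and $N(h(1+2\rho),\rho)$ when the antipodal symbol is sent. The coefficients of $\rho^2$ in these two expressions are $\frac12t\phi^2$ and $4h^3\phi\psi+\frac12t\phi^2$.

The second wedge gives the same expressions with $-\rho$ in place of $\rho$. The removed triangle has area $4u^2$, so its probability under any symbol is $2t\phi^2\rho^2+O(\rho^3)$. Therefore

$$E_1+E_2=4\psi-2\psi^2+t\phi^2\rho^2+O(\rho^3),$$

$$O_1+O_2=2\psi^2+(8h^3\phi\psi-t\phi^2)\rho^2+O(\rho^3).$$

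The first line proves the claim about the SER. By (13),

$$f=\tfrac32\psi-\psi^2-\tfrac12t\phi\,(2h\psi-\phi)\rho^2+O(\rho^3),\tag{14}$$

and $2h\psi>2t\phi/(1+t)\ge\phi$ for $t\ge1$.

(b) A given adjacent symbol is more likely than the transmitted one with probability $\psi$. It follows that $E_1=2\psi-I_1$ and $E_2=2(\psi-I_2)+O_2$, where

$$I_1=\int_{X+|Y|<2u}q\,e^{X-u},\qquad I_2=\int_{Y<X-2u<-Y}q\,e^{Y+u},$$

$$O_1=\int_{X>|Y|+2u}q\,e^{-X-u},\qquad O_2=\int_{Y<0,\ |X|<2u-Y}q\,e^{Y+u}.$$

Thus

$$8f=12\psi-3I_1-6I_2-O_1+2O_2.\tag{15}$$

With $q$ replaced by 1, the four integrals equal $2e^u$, $2e^u$, $2e^{-3u}$ and $(4u+2)e^u$. For $0\le u\le4$ they remain bounded after a factor $1+X^2+Y^2$ is inserted. In this range $q_0/\psi^2\to1/2$ and $|q/q_0-1|=O((X^2+Y^2)/t)$, which proves (6). Differentiating under the integrals also gives, for later use,

$$\big|\partial_t\big(f(t,u)-\tfrac32\psi(t)\big)\big|=O(\psi(t)^2),\qquad|u|\le4.\tag{16}$$

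For $4\le u\le0.9t$, the bound $q\le q_0$ gives $3I_1+6I_2+O_1\le20q_0e^u$. Restricting $O_2$ to $|X|<8$ gives $O_2\ge(16-o(1))q_0e^u$, uniformly in $u$. So $f\ge\frac32\psi$ for large $t$. For $u>0.9t$ we have $T\le p_2<0.2t$, and (4) gives the same conclusion.

(c) We have $8W'(u)=e^u(4u-3+3e^{-4u})$. The bracket is strictly convex, vanishes at 0 with negative slope, and tends to infinity. Hence $u_*$ is the unique minimizer of $W$ on $[0,\infty)$, and (b) gives the limit of the optimal splits. Finally, $W(0)=-1$ and $W(0.7)<-1.0725$. Time sharing between $u=\pm0.7$ gives $\liminf\Gamma/B^2\ge0.0725/2.25>0.032$. Q.E.D.

**Proof of Theorem 3:** By symmetry, $B$ is the error probability of the first bit when $(1,1,1)$ is sent. The variables $\lambda_k=\sqrt{p_k}\,r_k$ are then independent $\mathcal N(p_k,p_k)$. The first bit is wrong when $\lambda_1+\mu<0$, where

$$\mu=\tfrac12\big(|\lambda_2+\lambda_3|-|\lambda_2-\lambda_3|\big).$$

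Compare this with the event $\lambda_1+\lambda_3<0$, which has probability $\psi(t)$. The two events can differ only where $|\lambda_1|\le|\lambda_3|$ and $\lambda_2\le|\lambda_3|$.

For fixed $x$, the density of $(\lambda_1,\lambda_2)$ divided by $\psi(t)^2$ tends to $e^{x+\lambda_1+\lambda_2}$ and is bounded by a constant multiple of this limit. Dominated convergence and integration over $\lambda_1$ give

$$\frac{B(\mathbf p(x))-\psi(t)}{\psi(t)^2}\to J(x)=e^x\,\mathbb E\int_{\mathbb R}e^{\lambda_2}\big(e^{-\mu}-e^{-\lambda_3}\big)\,d\lambda_2,$$

where the expectation is over $\lambda_3\sim\mathcal N(x,x)$. Splitting the integral at $\lambda_2=\pm|\lambda_3|$ shows that it equals $2\lambda_3$ for $\lambda_3\ge0$ and $\sinh2\lambda_3$ for $\lambda_3<0$. Hence

$$J(x)=2x-\tfrac43\sqrt{2/\pi}\;x^{3/2}+O(x^2).$$

For small $x>0$ we get $J(x)>\frac12J(0)+\frac12J(2x)$. Since $B\sim\psi(t)$, the result follows. Q.E.D.

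The proof of Theorem 4 uses a geometric lemma based on Rankin's inner-product argument [8]. For a finite set $U$ of points, let $R_U$ be the radius of the smallest enclosing ball. Applying the minimax theorem to $\sum_k\pi_k|\mathbf x_k-\mathbf y|^2$ gives

$$R_U^2=2\max_\pi\sum_{k,l\in U}\pi_k\pi_lD_{kl},\tag{17}$$

where $\pi$ ranges over probability vectors. So $R_U^2$ changes by at most 2 if every $D_{kl}$ changes by at most 1.

**Lemma 1:** Suppose $D_{kl}\ge t$ for all distinct $k,l\in U$. Then $R_U^2\ge2t(1-1/|U|)$. If also $R_U^2\le2t-\kappa$ with $\kappa>0$, then:

(i) $|\sum a_k\mathbf x_k|^2\ge\kappa(\sum|a_k|)^2$ whenever $\sum a_k=0$;

(ii) if $|U|\ge3$, then $R_U^2\ge D_{kl}+\kappa^2/(2t)$ for every pair in $U$.

**Proof:** The first claim is (17) with uniform $\pi$. Now put the center of the ball at the origin. For $k\ne l$ we have $\langle\mathbf x_k,\mathbf x_l\rangle\le R_U^2-2t\le-\kappa$.

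For (i), let $\mathbf y_\pm=\sum\max(\pm a_k,0)\,\mathbf x_k$. Then $|\mathbf y_+-\mathbf y_-|^2\ge-4\langle\mathbf y_+,\mathbf y_-\rangle\ge\kappa(\sum|a_k|)^2$.

For (ii), the midpoint $\mathbf z$ of the pair satisfies $|\mathbf z|^2\le R_U^2-D_{kl}$. Its inner product with a third point is at most $-\kappa$, so $|\mathbf z|^2\ge\kappa^2/R_U^2\ge\kappa^2/(2t)$. Q.E.D.

**Proof of Theorem 4:** We truncate an inclusion-exclusion expansion by geometric means, an idea also used in [9], and compare each retained term with the terms of its own pairs. Put

$$\theta=\epsilon/10,\qquad t=(1-\theta)T,\qquad\kappa=\theta T,\qquad m=\lceil2/\theta\rceil,$$

$$\eta=e^{-\theta^2T/4},\qquad\zeta=e^{-(1-3\theta/2)T}.$$

Constants $C$ depend only on $\epsilon$. For any given $c=c(\epsilon)>0$, a large enough $C_\epsilon$ ensures $CM^{m+4}T^4\le e^{cT}$.

Unordered pairs are denoted by $\nu$. We write $D_\nu$ for the value at $\mathbf G$, $D_\nu+\delta_\nu$ for the value at $\mathbf G'$, and $\Delta_\nu=\Delta(D_\nu,\delta_\nu)$. Call a matrix *regular* if all its $D$-values are at least $t$. Call a set $U$ *tight* at a regular matrix if $R_U^2\le2t-\kappa$ there.

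*Step 1: expansion.* For $i\ne j$ and an index set $V$ containing neither, let $U=V\cup\{i,j\}$ and

$$F_{ijV}=\Pr\big\{|\mathbf r-\mathbf x_j|<|\mathbf r-\mathbf x_i|,\ \ |\mathbf r-\mathbf x_k|<|\mathbf r-\mathbf x_j|\ \ \forall k\in V\ \big|\ i\text{ sent}\big\}.$$

At a regular matrix, ties have probability zero and $F_{ij\emptyset}=\psi(D_{ij})$. Bonferroni's inequalities give

$$\Big|P_{ij}-\sum_{|V|<m}(-1)^{|V|}F_{ijV}\Big|\le\sum_{|V|=m}F_{ijV}.\tag{18}$$

The event defining $F_{ijV}$ is convex. For each of its points $\mathbf r$, the ball about $\mathbf r$ of radius $|\mathbf r-\mathbf x_i|$ contains $U$. The event therefore lies in a half-space at distance at least $R_U$ from $\mathbf x_i$, and

$$F_{ijV}\le\psi(R_U^2).\tag{19}$$

If $U$ is not tight, this is at most $\zeta$. By Lemma 1, that covers every term with $|V|=m$. If $U$ is tight and $V\ne\emptyset$, Lemma 1(ii) applies. Thus at any regular matrix, for $V\ne\emptyset$ and every pair $\{k,l\}\subset U$,

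$$F_{ijV}\le\eta\,\psi(D_{kl})+\zeta,\tag{20}$$

with $D_{kl}$ evaluated at that matrix.

*Step 2: derivatives.* Let $U$ be tight at $\mathbf G$ and $0<|V|<m$. The log-likelihood ratios $\ell_k$ of $k$ against $i$, for $k\in U\setminus\{i\}$, are jointly Gaussian. Their means are $-2D_{ik}$ and their covariances are $\Sigma_{kl}=2(D_{ik}+D_{il}-D_{kl})$. The quantity $F_{ijV}$ is the probability of the fixed cone $\{\ell_k>\ell_j>0\ \forall k\in V\}$, so it depends only on the $D$-values in $U$.

By Lemma 1(i), $\Sigma\succeq\kappa\mathbf I$. On the cube where each $D$-value moves by at most 1, we still have $\Sigma\succeq(\kappa-6m)\mathbf I\succeq\mathbf I$. Every point of this cube thus comes from a configuration of points. By (17), (19) and Lemma 1(ii), $F_{ijV}\le C\eta\min_{\nu\subset U}\psi(D_\nu)$ on the cube.

Let $\mathbf Z$ be the standardized vector of log-likelihood ratios. Since $\Sigma\succeq\mathbf I$, the first and second derivatives of the Gaussian density in the $D$-values are at most $C(1+|\mathbf Z|)^4$ times the density. Splitting the integral at $|\mathbf Z|=T$ bounds the corresponding derivatives of $F_{ijV}$ by $CT^4F_{ijV}+Ce^{-T^2/4}$. The last term can be absorbed because $D_\nu\le R_U^2\le2T$. Hence, on the cube,

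$$|\partial F_{ijV}|,\ |\partial^2F_{ijV}|\le CT^4\eta\min_{\nu\subset U}\psi(D_\nu).\tag{21}$$

Let $L_{ijV}$ be the differential of $F_{ijV}$ at $\mathbf G$ if $V=\emptyset$ or $U$ is tight at $\mathbf G$, and zero otherwise. Define

$$L=\sum_{i\ne j}w_{ij}\sum_{|V|<m}(-1)^{|V|}L_{ijV}=\sum_\nu g_\nu\delta_\nu.$$

This is linear in $\mathbf G'-\mathbf G$.

*Step 3: regular $\mathbf G'$.* Take $0<|V|<m$, and let $\nu\subset U$ maximize $|\delta_\nu|$. We claim that

$$|F_{ijV}(\mathbf G')-F_{ijV}(\mathbf G)-L_{ijV}|\le CT^4\eta\,\Delta_\nu+C\zeta.\tag{22}$$

There are three cases.

- If $|\delta_\nu|\le1$ and $U$ is tight at $\mathbf G$, apply Taylor's theorem with (21) and (12).
- If $|\delta_\nu|\le1$ and $U$ is not tight at $\mathbf G$, then $L_{ijV}=0$. Both probabilities are at most $C\zeta$ by (17) and (19).
- If $|\delta_\nu|>1$, then (20) and (21) bound the left side by $\eta\psi(D_\nu+\delta_\nu)+CT^4\eta\,\psi(D_\nu)|\delta_\nu|+2\zeta$. Now apply (12).

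For $V=\emptyset$, the expression inside the absolute value in (22) is exactly $\Delta_{ij}\ge0$. There are at most $CM^{m+2}$ triples $(i,j,V)$ with $|V|\le m$. By (3), (18) and (22),

$$B(\mathbf G')-B(\mathbf G)-L\ge\big(M^{-2}-CM^{m+2}T^4\eta\big)\sum_\nu\Delta_\nu-CM^{m+2}\zeta\ge-e^{-(1-2\theta)T}.$$

This is (8).

*Step 4: irregular $\mathbf G'$.* By (21), $|g_\nu-2w_\nu\psi'(D_\nu)|\le CM^{m+2}T^4\eta\,\psi(D_\nu)$. With (3) and (11), this gives $-2\psi(D_\nu)\le g_\nu\le0$. Also $\delta_\nu\ge-D_\nu$, and $(1+2D)\psi(D)$ decreases for $D\ge2$. Hence

$$B(\mathbf G)+L\le\sum_\nu(1+2D_\nu)\psi(D_\nu)\le M^2(1+2T)\psi(T).$$

On the other hand, (4) gives $B(\mathbf G')\ge M^{-2}\psi(t)\ge M^{-2}e^{\theta T/2}\psi(T)$, which is larger. So (8) holds here too.

Averaging (8) over a convex combination with mean $\mathbf p$ removes $L$ and gives the first inequality in (9). By (4), $B\ge e^{-(1+\theta)T/2}$. Thus $B^{2-\epsilon}\ge e^{-(1-4\theta)T}$, which gives the second. Q.E.D.

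**Proof of Theorem 5(a):** We may take $\epsilon$ rational. Keep $\theta=\epsilon/10$ and put $\sigma=e^{-(1-3\theta)T^*}$. The value $T^*$ is found by linear programming. Call $\mathbf p\in\mathcal S$ *admissible* if $T(\mathbf p)\ge(1-\theta)T^*$. At an admissible point, the error term in (8) is at most $\sigma$.

At a rational admissible point we can efficiently compute $B$ to within $2\sigma$, and a rational functional $\tilde L$ that is within $\sigma$ of $L$ on $\mathcal S-\mathbf p$. To do so, keep only the pair terms and the tight terms in (18). There are polynomially many of them, and tightness is decided by a rational quadratic program of bounded size. Each required value or derivative is the integral of a polynomial times a Gaussian density with $\Sigma\succeq\mathbf I$ over a simplicial cone of bounded dimension. Pair terms below the required precision are set to zero. For the rest, truncate the cone to a box of polynomial size in its own coordinates, replace the exponential by a Taylor polynomial of polynomial degree, and integrate term by term. This yields any polynomial number of digits in polynomial time.

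By (4) and continuity of $B$ on $\{T>0\}$, a minimizer $\mathbf p^*$ exists and satisfies $T(\mathbf p^*)\ge T^*-6\ln M$. Put $\alpha=e^{-T^*}$ and $\mathcal S'=(1-\alpha)\mathbf p^*+\alpha\mathcal S$. Every point of $\mathcal S'$ is admissible. By (9), $B\le B^*+\alpha+\sigma\le B^*+2\sigma$ on $\mathcal S'$.

Run the central-cut ellipsoid method [10, Ch. 3] in the affine hull of $\mathcal S$. It maintains an ellipsoid containing all points of $\mathcal S$ not yet discarded, and reduces the volume by a factor $e^{-\Omega(1/n)}$ per cut. At an inadmissible center, cut along a violated linear constraint, which discards no point of $\mathcal S'$. At an admissible center $\mathbf p$, record $\mathbf p$ and discard the points $\mathbf q$ with $\tilde L(\mathbf q-\mathbf p)\ge0$. Stop if nothing remains.

After polynomially many steps the remaining volume is less than that of $\mathcal S'$. Some $\mathbf q\in\mathcal S'$ has then been discarded at a recorded $\mathbf p$, and (8) gives

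$$B(\mathbf p)\le B(\mathbf q)+2\sigma\le B^*+4\sigma.$$

Output the recorded point with the smallest computed BER. Its excess over $B^*$ is at most $8\sigma\le e^{-(1-4\theta)T^*}\le(B^*)^{2-\epsilon}$. Q.E.D.

**Proof of Theorem 5(b):** It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be 2-colored with no monochromatic edge [11]. Take such a hypergraph on $\{1,\dots,N\}$, with at least one edge.

*Construction.* Introduce variables $z_1,\dots,z_{N+2}$. List the signed sums

- $z_i+z_k+z_l$, for each edge $\{i,k,l\}$;
- $z_i\pm z_{N+1}\pm z_{N+2}$, for each $i\le N$ and all four sign choices.

Repeat entries until their number $K$ is a power of two. Give each variable $z_v$ two channels $v^+$ and $v^-$, so that $n=2N+4$.

For the $j$-th sum, let $\mathbf a_j$ be the 0/1 indicator of the three channels that match its signs, and $\mathbf b_j$ the indicator of the three opposite channels. The $j$-th cluster consists of the points $\mathbf a_j,\mathbf b_j,-\mathbf a_j,-\mathbf b_j$, translated by $10j(1,\dots,1)$. A point's label is its cluster index followed by its natural two-bit label. Thus $M=4K$.

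Let the cost of a channel be the number of clusters for which it appears in $\mathbf a_j$ or $\mathbf b_j$. Let $P=4K\tau$, where $\tau=A'(n+\log_2M)$ and $A'\ge A$ is a large integer depending only on $A$ and $\epsilon$.

Under any $\mathbf p\in\mathcal S$, cluster $j$ is congruent to the constellation of Theorem 2 with some parameters $(t_j,u_j)$. The budget says that $\sum_jt_j=K\tau$. If we set $z_v=(p_{v^+}-p_{v^-})/(4u_*)$, then $u_j/u_*$ is the $j$-th signed sum.

We have $T\le\min_jt_j\le\tau$, with equality at the uniform allocation. So $T^*=\tau$, and $B^*\le M\psi(\tau)$ by (4). Points of different clusters differ by at least 8 in every coordinate, so their $D$-value is at least $16\sum_kp_k\ge64\tau$. Therefore

$$\Big|B-\beta\sum_jf(t_j,u_j)\Big|\le M\psi(64\tau),\qquad\beta=\frac2{K\log_2M}.\tag{23}$$

*One cluster.* Write $\psi_0=\psi(\tau)$ and $r(t,u)=f(t,u)-\frac32\psi(t)$. Let $u_\tau$ minimize $r(\tau,\cdot)$ on $[0,4]$. By (14), $r(\tau,u_\tau)\le r(\tau,0)=-\psi_0^2$. Define

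$$H(t,u)=\tfrac32\Delta(\tau,t-\tau)+r(t,u)-r(\tau,u_\tau).$$

Since $\sum_j(t_j-\tau)=0$, we have $\sum_jf(t_j,u_j)=Kf(\tau,u_\tau)+\sum_jH(t_j,u_j)$. We claim that, for large $\tau$ and absolute constants $C,c>0$,

$$H\ge-C\psi_0^3\ \text{ always},\qquad H\ge c\,\psi_0^2\ \text{ if }\ \big||u|/u_*-1\big|>0.01.\tag{24}$$

There are four cases.

- If $|t-\tau|\le1$ and $|u|\le4$, then (12) and (16) give
$$H\ge\tfrac1{15}\psi_0(t-\tau)^2-O(\psi_0^2)|t-\tau|+r(\tau,u)-r(\tau,u_\tau).$$
The first two terms sum to at least $-C\psi_0^3$. Both claims follow from (6) and the uniqueness of the minimizer of $W$.
- If $|t-\tau|\le1$ and $|u|>4$, then $r(t,u)\ge0$ by Theorem 2(b), so $H\ge\psi_0^2$.
- If $|t-\tau|>1$ and $t\ge\tau/2$, then $r(t,u)\ge-2\psi(t)^2$ by Theorem 2(b), and $\Delta\ge\psi(t)/45$ by (12). Again $H\ge\psi_0^2$.
- If $t<\tau/2$, then $f\ge e^{\tau/4}\psi_0/16$ by (4). So $H\ge f-\frac32(1+\tau)\psi_0\ge\psi_0^2$.

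*Recovering a coloring.* Suppose a proper coloring $\chi_i=\pm1$ exists, and put $\chi_{N+1}=\chi_{N+2}=0$. The feasible allocation $p_{v^\pm}=2\tau/3\pm2u_\tau\chi_v$ has $t_j=\tau$ and $|u_j|=u_\tau$ for all $j$, so every $H(t_j,u_j)$ vanishes.

If an allocation has $\big||u_j|/u_*-1\big|>0.01$ for some $j$, then (23) and (24) give

$$B-B^*\ge\beta\big(c\psi_0^2-CK\psi_0^3\big)-2M\psi(64\tau)>(M\psi_0)^{2+\epsilon}\ge(B^*)^{2+\epsilon}$$

for large $A'$. Hence, for the output of the supposed algorithm, every listed sum has absolute value within $0.01$ of 1, and its square is within $0.021$ of 1.

Signed averages of the four squares $(z_i\pm z_{N+1}\pm z_{N+2})^2$ now give, for every $i\le N$,

$$|z_i^2+z_{N+1}^2+z_{N+2}^2-1|\le0.021,\qquad|2z_iz_{N+1}|,\ |2z_iz_{N+2}|\le0.021.$$

Any edge contains a vertex with $|z_i|\ge0.33$, so $|z_{N+1}|,|z_{N+2}|\le0.032$. It follows that $|z_i|\ge0.98$ for all $i\le N$. No edge can then have three equal signs, so the signs of the $z_i$ form a proper coloring.

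The instance has polynomial size and polynomial $T^*$. Running the algorithm and checking these signs would therefore decide 2-colorability in polynomial time. Q.E.D.
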